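# Dimension-Dependent Minimax Rates for the Conditional Mean Density in Additive Log-Quantile Regression With Sampled Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Additive models for density responses were introduced to estimate the regression of a random density $f$ on $d$ predictors $\mathbf X$ at a rate that does not depend on $d$. We determine when this is possible for the conditional mean density $\mathrm E(f\mid\mathbf X)$, given $n$ densities with $N$ observations from each. Consider the additive log quantile density model with bounded Lipschitz errors independent of $\mathbf X$, components with two bounded derivatives, and a design density bounded away from zero and infinity. For fixed $d$ and all $N\ge1$, the minimax integrated squared error is of exact order

$$n^{-4/5}+n^{-\frac{d+2}{2d+3}}\,N^{-\frac{3d+4}{4d+6}}.$$

Hence the one-dimensional rate is attainable if and only if $N\gtrsim n^{(6d+4)/(15d+20)}$. Below this threshold the rate depends on $d$, even if all additive components are known. For fixed $N$, errors with $\alpha\in\mathbb N$ derivatives and components with $2\alpha$ derivatives, the exact rate is $n^{-(d+2\alpha)/(2d+2\alpha+1)}$. In contrast, the log hazard model with the same Lipschitz errors, on a finite horizon, admits the rate $n^{-4/5}+(nN)^{-2/3}$ up to logarithms for every $d$.

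**KEYWORDS:** Additive models; Minimax rates; Phase transition; Random densities; Ridge functions.

## 1. Introduction

Suppose that each of $n$ subjects has a predictor vector $\mathbf X_i\in[0,1]^d$ and a random density $f_i$, and that $f_i$ is seen only through a sample of size $N$. Han, Müller, and Park (2020) motivated additive density regression by the problem of inferring

$$p(y\mid\mathbf x)=\mathrm E\{f(y)\mid\mathbf X=\mathbf x\}\tag{1.1}$$

without the curse of dimensionality. This function is the best $\mathrm L_2$ predictor of a new density. It is also the density of an observation taken from a new subject.

Following Petersen and Müller (2016), they impose additivity on the log quantile density $\Psi_1(f)=\log(F^{-1})'$ or on the log hazard $\Psi_2(f)=\log\{f/(1-F)\}$. They obtain the one-dimensional rate of Stone (1985) for the additive components, under a condition that requires $N\gg n^{6/5}$. Since the transformations are nonlinear, $p$ depends on the whole law of the error process as well as on the components. Their theory therefore leaves open how well (1.1) can be estimated.

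Later work extends additive regression to responses in Hilbert spaces (Jeon and Park 2020) and in metric spaces (Choi et al. 2026). The effect of finite $N$ has been studied for Wasserstein barycenters and Wasserstein regression (Bigot et al. 2018; Zhou and Müller 2024; Peng et al. 2026). Sharp transitions in $(n,N)$ are known for barycenters (*Minimax Rates for Wasserstein Barycenters* 2026), binomial mixing densities (Lee and Kennedy 2026) and means of functional data (Cai and Yuan 2011). These three results involve no predictors. To our knowledge, no minimax rate for (1.1) under an additive model has been available for any $N$.

We find this rate for all $N$, without logarithmic gaps, for the transformation $\Psi_1$ and the smoothness assumed by Han, Müller, and Park (2020). Its exponents depend on $d$. The reason is that an additive change of the log quantile density can translate part of the density by $\mathbf w^\top\mathbf x$, where the direction $\mathbf w$ is determined by the error. Averaging over the error then produces a mixture of ridge functions, that is, a neural network with one hidden layer. A sample of size $N$ reveals a subject's direction only to within $N^{-1/2}$, and the directions that remain unresolved determine the rate.

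Several ingredients have precedents.

- Exponents that decrease to $1/2$ with the dimension are familiar for shallow networks (Barron 1993; Klusowski and Barron 2017; Siegel and Xu 2024). We borrow from this literature the use of nearly orthogonal ridge functions, and the splitting of a convex hull into a finite-dimensional part and a small remainder.
- Ridge structure also arises in random coefficient models (Hoderlein, Klemelä, and Mammen 2010).
- Our estimator moves observations from one predictor level to another, in the spirit of the smearing estimate of Duan (1983).
- It also uses minimax linear weights (Donoho 1994) and hyperbolic cross approximation (Smolyak 1963).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives the example behind the lower bound. All proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Additive Density Regression Model

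For a bounded measurable function $\ell$ on $[0,1]$, put

$$q_\ell=\frac{e^\ell}{\int_0^1e^\ell},\qquad Q_\ell(u)=\int_0^uq_\ell,\qquad F_\ell=Q_\ell^{-1},\qquad f_\ell=\frac1{q_\ell\circ F_\ell}.$$

Thus $f_\ell=\Psi_1^{-1}(\ell)$, with the normalization to support $[0,1]$ used by Petersen and Müller (2016) and in Section 4.1 of Han, Müller, and Park (2020). The model is

$$f_i=f_{\varepsilon_i+g(\cdot,\mathbf X_i)},\qquad g(u,\mathbf x)=\sum_{j=1}^dg_j(u,x_j).\tag{2.1}$$

The intercept function is absorbed into the error $\varepsilon_i$, which is not centered. Because $f_{\ell+c}=f_\ell$ for constants $c$, we may take $g_j(0,\cdot)=0$.

Fix $L\ge1$ and an integer $\alpha\ge1$. Let $\mathcal E_\alpha$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\alpha$ are bounded by $L$. Let $\mathcal G_\alpha$ consist of the additive $g$ for which $g_j(0,\cdot)=0$ and all partial derivatives of $g_j$ of orders $0,\dots,2\alpha$ are bounded by $L$. Derivatives of the highest order are understood in the weak sense.

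The set $\mathcal T_\alpha=\mathcal G_\alpha\times\mathcal E_\alpha$ is convex, and it is compact for $|\tau-\tau'|=\|g-g'\|_\infty+\|\varepsilon-\varepsilon'\|_\infty$. For $\tau=(g,\varepsilon)$, write $f_\tau(y,\mathbf x)=f_{\varepsilon+g(\cdot,\mathbf x)}(y)$. Define

$$\xi=(nN^{d+1})^{\frac1{2d+2\alpha+1}},\qquad r_\alpha=\xi^{1/2-\alpha}(nN)^{-1/2},\qquad \kappa_d=\frac{6d+4}{15d+20}.\tag{2.2}$$

### 2.2. Estimation

We describe the estimator for $\alpha=1$. Discarding observations if necessary, assume $N\le\lceil n^{\kappa_d}\rceil$. Then $\xi\ge\sqrt N$. Form three disjoint groups $I_1,I_2,I_3$ of $\lfloor n/3\rfloor$ subjects each.

Let $K$ be an infinitely differentiable even density supported on $[-1,1]$. For $\lambda\ge1$ define the reflected kernel

$$K_\lambda(y,t)=\lambda\sum_{k\in\mathbb Z}\big[K\{\lambda(y-t-2k)\}+K\{\lambda(y+t-2k)\}\big],\qquad y,t\in[0,1].$$

It is symmetric, integrates to one in $t$, and vanishes for $|y-t|>1/\lambda$. Let $V_\lambda$ be the associated smoothing operator in $y$. Set $K_{1/2}=0$, and let $\lambda_0$ be the largest power of two not exceeding $\sqrt N$. For $S\subset\{1,\dots,d\}$, write $\partial^S=\prod_{j\in S}\partial_j$, where $\partial_j=\partial/\partial x_j$.

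*Step 1: A pilot fit.* From the logarithms of the sample spacings in $I_1$, construct $\hat g\in\mathcal G_1$ as in Lemma 3 of the Appendix. With high probability,

$$\max_j\|\partial_j(g_j-\hat g_j)\|_\infty\le C_1N^{-1/2},\tag{2.3}$$

where $C_1$ depends only on $d$ and $L$.

*Step 2: Moving the observations.* For $i\in I_2$, let $\hat F_i$ be the empirical distribution function of the first $\lfloor N/2\rfloor$ observations. Define $T_{i,\mathbf x}:[0,1]\to[0,1]$ by $T_{i,\mathbf x}(1)=1$ and

$$T_{i,\mathbf x}(y)\propto\int_0^y\exp\big\{\hat g(\hat F_i(t),\mathbf x)-\hat g(\hat F_i(t),\mathbf X_i)\big\}\,dt.\tag{2.4}$$

If $N=1$, take $\hat g=0$, so that $T_{i,\mathbf x}$ is the identity. Let $R_i(\psi,\mathbf x)$ be the average of $\psi(T_{i,\mathbf x}(Y_{il}))$ over the remaining $\lceil N/2\rceil$ observations.

*Step 3: Low frequencies.* For $\lambda=1,2,4,\dots,\lambda_0$, put $\psi_{\lambda,y}=(K_\lambda-K_{\lambda/2})(y,\cdot)$, $v_\lambda=\lambda^{-2}+\lambda/N$ and

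$$\mathcal H_\lambda=\big\{h:\ |\partial^Sh|\le\lambda^{-1}(\lambda/\sqrt N)^{|S|}\text{ for all }S,\quad|\partial_j^2h|\le1\text{ for all }j\big\}.$$

Here $S=\emptyset$ is included, and the $\partial^Sh$ are required to be continuous. Let the weights $w_i=w_{\lambda,i}(\mathbf x)$, $i\in I_2$, minimize

$$\sup_{h\in\mathcal H_\lambda}\Big|\sum_iw_ih(\mathbf X_i)-h(\mathbf x)\Big|^2+v_\lambda\sum_iw_i^2.\tag{2.5}$$

Estimate $V_{\lambda_0}p$ by $\hat p_{\rm low}(y\mid\mathbf x)=\sum_\lambda\sum_iw_{\lambda,i}(\mathbf x)R_i(\psi_{\lambda,y},\mathbf x)$.

*Step 4: High frequencies.* Divide $[0,1]^d$ into $M=\lceil\xi/\sqrt N\rceil^d$ equal cubes. Let $H(y,\mathbf x)$ be the average of $R_i((K_\xi-K_{\lambda_0})(y,\cdot),\mathbf x)$ over the $i\in I_2$ for which $\mathbf X_i$ lies in the cube containing $\mathbf x$. An empty average is zero.

Let $\hat{\mathcal T}$ be the set of $\tau\in\mathcal T_1$ that satisfy (2.3). For $\tau=(g,\varepsilon)\in\hat{\mathcal T}$, let $c_\tau$ be the expectation that $H$ would have, given $\hat g$ and the design, if the components were $g$ and every error equaled $\varepsilon$. Put

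$$a_\tau=f_\tau-V_{\lambda_0}f_\tau,\qquad b_\tau=a_\tau-c_\tau.$$

All three functions are known for each $\tau$. A subscript $\nu$ denotes their average under a probability measure $\nu$ on $\hat{\mathcal T}$. Let $U(\tau,\tau')$ be the average over $i\in I_3$ of

$$U_i(\tau,\tau')=\frac1N\sum_{l=1}^N(b_\tau-V_{\lambda_0}b_\tau)(Y_{il},\mathbf X_i)-\int_0^1a_{\tau'}(y,\mathbf X_i)\,b_\tau(y,\mathbf X_i)\,dy.$$

Choose $\hat\nu$ to minimize, to within $r_1$,

$$\mathcal J(\nu)=\|H-c_\nu\|_2^2+\sup_{\tau\in\hat{\mathcal T}}\Big|\int U(\tau,\tau')\,\nu(d\tau')\Big|,\tag{2.6}$$

where $\|\cdot\|_2$ is the norm of $\mathrm L_2([0,1]^{d+1})$.

Finally, for each $\mathbf x$, let $\hat p(\cdot\mid\mathbf x)$ be the $\mathrm L_2$ projection of $(\hat p_{\rm low}+a_{\hat\nu})(\cdot,\mathbf x)$ onto the convex set of densities bounded by $e^{2(d+1)L}$. This set contains $p(\cdot\mid\mathbf x)$. The estimator uses $L$ but not the design density. It serves to establish the rate, and we make no claim about its computational cost.

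## 3. Theoretical Results

We use the following conditions.

(N) The pairs $(\mathbf X_i,\varepsilon_i)$, $1\le i\le n$, are iid. Given these pairs, the observations $Y_{il}$, $1\le l\le N$, are independent, and $Y_{il}$ has density $f_i$.

(J) The predictor $\mathbf X$ has an unknown density $\pi$ with $L^{-1}\le\pi\le L$ on $[0,1]^d$.

(C) The additive function $g$ belongs to $\mathcal G_\alpha$.

(E) The error $\varepsilon$ is independent of $\mathbf X$ and has an arbitrary unknown law on $\mathcal E_\alpha$.

For $\alpha=1$ and a suitable $L$, conditions (C) and (E) follow from the model and conditions (T) and (C) of Han, Müller, and Park (2020). Our design condition differs from theirs: it concerns the joint density rather than the bivariate marginals, but requires no smoothness.

Constants in $\lesssim$ and $\asymp$ depend only on $d$, $L$ and $\alpha$ unless stated otherwise. Let

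$$\mathcal R_\alpha(n,N)=\inf_{\hat p}\,\sup\,\mathrm E\|\hat p-p\|_2^2,$$

where the supremum is over all models (2.1) that satisfy these conditions. Our main result determines this risk for $\alpha=1$.

*Theorem 1.* Under (N), (J), (C) and (E) with $\alpha=1$, for all $n\ge3$ and $N\ge1$,

$$\mathcal R_1(n,N)\asymp n^{-4/5}+n^{-\frac{d+2}{2d+3}}N^{-\frac{3d+4}{4d+6}},\tag{3.1}$$

and the estimator of Section 2.2 attains this rate. In particular, $\mathcal R_1(n,N)=O(n^{-4/5})$ if and only if $N/n^{\kappa_d}$ is bounded away from zero.

The second term in (3.1) is $r_1$, and it factors as

$$r_1=(nN)^{-2/3}\,\big(n/\sqrt N\big)^{d/(6d+9)}.\tag{3.2}$$

The first factor is the risk of estimating one Lipschitz density from all $nN$ observations. The second is the additional cost due to the predictors. For $N=1$, the rate is faster than the rate $n^{-2/(d+3)}$ for an unrestricted Lipschitz conditional density. Additivity thus weakens the dependence on $d$ but does not remove it.

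The next result shows that this cost is not caused by estimating the components. It also persists for smoother densities and for the Wasserstein distance $d_W$.

*Theorem 2.* Let $\alpha\ge1$ be an integer and let $\mathbf X$ be uniform. There is a fixed, infinitely differentiable $g\in\mathcal G_\alpha$ with the following property. Under (N), if $N^{\alpha-1/2}\le n$, then all estimators, including those that know $g$, satisfy

$$\sup\mathrm E\|\hat p-p\|_2^2\gtrsim r_\alpha,\qquad \sup\mathrm E\int d_W\{\hat p(\cdot\mid\mathbf x),p(\cdot\mid\mathbf x)\}^2\,d\mathbf x\gtrsim\xi^{-2}r_\alpha.$$

The suprema are over error laws that satisfy (E). They may be restricted to laws for which $\Psi_1(f)=\varepsilon+g(\cdot,\mathbf X)$ holds exactly, with no normalizing constant.

For $\alpha=1$ and fixed $N$, the Wasserstein bound is of order $n^{-(d+4)/(2d+3)}$. This rules out the rate $n^{-4/5}$ whenever $d\ge3$. We do not prove a matching Wasserstein upper bound. The $\mathrm L_2$ bound is sharp for every $\alpha$ when $N$ is fixed.

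*Theorem 3.* Assume (N), (J), (C) and (E), with a fixed integer $\alpha\ge1$ and fixed $N$. Then, as $n\to\infty$,

$$\mathcal R_\alpha(n,N)\asymp n^{-\frac{d+2\alpha}{2d+2\alpha+1}},$$

where the constants may also depend on $N$.

For every fixed smoothness, the exponent decreases to $1/2$ as $d$ increases.

Our last result shows that the choice of transformation matters. On the horizon $[0,1]$, the additive log hazard model is

$$f_i(y)=e^{\varepsilon_i(y)+g(y,\mathbf X_i)}\exp\Big\{-\int_0^ye^{\varepsilon_i(t)+g(t,\mathbf X_i)}dt\Big\},\qquad 0\le y\le1,\tag{3.3}$$

with the remaining mass located beyond $1$.

*Theorem 4.* In model (3.3), assume (N), (J), (C) and (E) with $\alpha=1$. The constraint $g_j(0,\cdot)=0$ may be dropped. For $n\ge3$ and $N\ge1$, there is an estimator of $p$ on $[0,1]^{d+1}$ with

$$\sup\mathrm E\|\hat p-p\|_2^2\lesssim(\log n)^{2d+2}\big\{n^{-4/5}+(nN)^{-2/3}\big\}.$$

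## 4. Illustration

Choose $\beta_1,\dots,\beta_d\in C_c^\infty(0,1/3)$ with disjoint supports, $\int\beta_j=0$ and $\int\beta_j^2=1$. Write $\boldsymbol\beta=(\beta_1,\dots,\beta_d)^\top$ and $z_j=x_j-1/2$. For a small constant $c_0>0$, put

$$g_j(u,x_j)=\log\big[1+c_0z_j\{\beta_j(u)+\beta_j(u-2/3)\}\big].\tag{4.1}$$

Take a small $\mathbf w\in\mathbb R^d$ and a function $\Phi\in C_c^\infty(0,1/3)$ with $|\Phi'|\le1/2$. Define the error function $\varepsilon_{\mathbf w,\Phi}$ by

$$\exp\varepsilon_{\mathbf w,\Phi}(u)=\begin{cases}1+c_0^{-1}\mathbf w^\top\boldsymbol\beta(u),&u\le1/3,\\ 1/\{1+\Phi'(t(u))\},&1/3\le u\le2/3,\\ 1-c_0^{-1}\mathbf w^\top\boldsymbol\beta(u-2/3),&u\ge2/3,\end{cases}\tag{4.2}$$

where $t(u)\in[0,1/3]$ solves $t+\Phi(t)=u-1/3$.

Since the supports are disjoint, $e^g=1+c_0\mathbf z^\top\{\boldsymbol\beta(u)+\boldsymbol\beta(u-2/3)\}$. The integrals of $e^{\varepsilon+g}$ over the three thirds of $[0,1]$ are therefore $1/3+\mathbf w^\top\mathbf z$, $1/3$ and $1/3-\mathbf w^\top\mathbf z$. They sum to one, so no normalization occurs. On the middle third the quantile function is $1/3+\mathbf w^\top\mathbf z+t(u)$. Consequently the distribution function satisfies

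$$F_{\mathbf w,\Phi}(y\mid\mathbf x)=F_{\mathbf w,0}(y\mid\mathbf x)+\Phi\big(y-\tfrac13-\mathbf w^\top\mathbf z\big),\qquad0\le y\le1.\tag{4.3}$$

The components (4.1) are fixed, yet the error selects both the profile and the direction of the ridge function in (4.3). Table 1 lists the exponents given by Theorem 1.

**Table 1.** Exponent of $1/n$ in the minimax risk for fixed $N$, and threshold exponent $\kappa_d$, for $\alpha=1$.

| $d$ | 1 | 2 | 3 | 4 | 6 | limit |
|---|---|---|---|---|---|---|
| Risk exponent | 3/5 | 4/7 | 5/9 | 6/11 | 8/15 | 1/2 |
| $\kappa_d$ | 2/7 | 8/25 | 22/65 | 7/20 | 4/11 | 2/5 |

## Appendix: Proofs

We use the following standard results.

- *Entropy.* The $\eta$-entropy of $\mathcal T_\alpha$ is $O(\eta^{-1/\alpha})$, because $\varepsilon$ has $\alpha$ derivatives in one variable and each $g_j$ has $2\alpha$ derivatives in two (van der Vaart and Wellner 1996, Theorem 2.7.1).
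- *Dudley's inequality.* The expected oscillation of a separable sub-Gaussian process is at most a constant times the integral of the square root of the entropy, taken up to the diameter (van der Vaart and Wellner 1996, Corollary 2.2.8).
- *The DKW inequality.* The empirical distribution function $\Gamma$ of $k$ independent uniform variables satisfies $P(\|\Gamma-\mathrm{id}\|_\infty>t)\le2e^{-2kt^2}$ (Massart 1990).
- *Assouad's lemma.* Suppose targets indexed by $\{0,1\}^k$ have squared distance at least $\eta$ times the Hamming distance. Suppose also that the laws of the data at neighboring indices have bounded $\chi^2$ divergence, or squared Hellinger distance at most one. Then the minimax squared risk is $\gtrsim k\eta$ (Tsybakov 2009, Theorem 2.12).

### A.1. Auxiliary Results

*Lemma 1.* Let $\ell$ and $\ell_0$ be measurable and bounded by $C_0$, let $\ell_0$ be $C_0$-Lipschitz, and put $\rho=\|\ell-\ell_0\|_\infty$. The following hold with constants that also depend on $C_0$.

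(a) $f_\ell\asymp1$, $\mathrm{Lip}(f_{\ell_0})\lesssim1$ and $\|f_\ell-f_{\ell_0}\|_\infty\lesssim\rho$.

(b) Let $\lambda\ge1$, and let $\psi$ be smooth with $\|\psi^{(k)}\|_1\lesssim\lambda^k$ for $0\le k\le d+1$. The Fréchet derivatives of $\Lambda(\ell)=\int\psi f_\ell$ satisfy

$$|\Lambda^{(k)}(\ell)[e_1,\dots,e_k]|\lesssim\lambda^{k-1}(1+\lambda\rho)\prod_{s=1}^k\|e_s\|_\infty,\qquad1\le k\le d+1.$$

*Proof.* The map $\ell\mapsto q_\ell$ is infinitely differentiable in the supremum norm. Its derivatives are bounded on bounded sets, and $q_\ell\asymp1$. Hence $\|F_\ell-F_{\ell_0}\|_\infty\lesssim\|Q_\ell-Q_{\ell_0}\|_\infty\lesssim\rho$. Part (a) follows because $q_{\ell_0}$ is Lipschitz.

For (b), take $\|e_s\|_\infty=1$. Every derivative of $Q_\ell$ with respect to $\ell$ in these directions vanishes at $u=0,1$ and has Lipschitz constant $O(1)$ in $u$. Since $\Lambda(\ell)=\int\psi(Q_\ell(u))du$, the chain rule expresses $\Lambda^{(k)}$ as a bounded number of terms

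$$\int\psi^{(s)}(Q_\ell(u))B(u)\,du=\int\psi^{(s)}(y)B(F_\ell(y))f_\ell(y)\,dy,\qquad1\le s\le k,$$

with $B(0)=B(1)=0$ and $\mathrm{Lip}(B)\lesssim1$. Replacing $f_\ell$ by $f_{\ell_0}$ changes such a term by $O(\lambda^s\rho)$. After this replacement, one integration by parts bounds it by $O(\lambda^{s-1})$. ∎

Let $\mathcal M$ be the class of functions on $[0,1]^d$ for which every $\partial^Sh$ is continuous and bounded by one. For a bounded function $W$, define the comparison weights $w_i^W=W(\mathbf X_i)/\{n\pi(\mathbf X_i)\}$. They involve $\pi$ and are used only in the proofs. Within a group of subjects, $n$ is replaced by the group size.

*Lemma 2.* Let $Z=\sup_{h\in\mathcal M}|\sum_iw_i^Wh(\mathbf X_i)-\int Wh|$. Then $\mathrm EZ^2\lesssim\|W\|_2^2/n$, and for every $s\ge2$,

$$(\mathrm EZ^s)^{1/s}\le C_s\big(\|W\|_2/\sqrt n+\|W\|_\infty/n\big).$$

If $\mathcal H\subset\sqrt v\,\mathcal M$, it follows that

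$$\mathrm E\min_w\Big\{\sup_{h\in\mathcal H}\Big|\sum_iw_ih(\mathbf X_i)-h(\mathbf x)\Big|^2+v\sum_iw_i^2\Big\}\lesssim\sup_{h\in\mathcal H}\Big|\int Wh-h(\mathbf x)\Big|^2+\frac{v\|W\|_2^2}n.\tag{A.1}$$

*Proof.* Use the identity $h(\mathbf x)=\sum_S\int\partial^Sh(\mathbf t_S,\mathbf 0)1\{\mathbf t_S\le\mathbf x_S\}\,d\mathbf t_S$. It bounds $Z$ by the sum over $S$ of the integrals over $\mathbf t_S$ of the absolute centered sample means of $W(\mathbf X)1\{\mathbf t_S\le\mathbf X_S\}/\pi(\mathbf X)$. The moment bounds follow from Minkowski's inequality, combined with a variance calculation or Bernstein's inequality. For (A.1), evaluate the criterion at $w^W$ and use $\mathrm E\sum_i(w_i^W)^2\lesssim\|W\|_2^2/n$. ∎

We will choose $W$ as follows. Let $P_k$ be the $\mathrm L_2[0,1]$ projection onto the functions that are linear on each of $2^k$ equal intervals, and set $P_{-1}=0$. For $\mathbf k\in\{0,1,\dots\}^d$, put $D_{\mathbf k}=\bigotimes_j(P_{k_j}-P_{k_j-1})$ and $|\mathbf k|=\sum_jk_j$. Suppose $s_j\in\{1,2\}$ when $k_j>0$, and $s_j=0$ otherwise. Taylor's formula in each coordinate gives

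$$\|D_{\mathbf k}h\|_\infty\lesssim2^{-\sum_js_jk_j}\|\partial_1^{s_1}\cdots\partial_d^{s_d}h\|_\infty.\tag{A.2}$$

Retain the indices with $|\mathbf k|\le J_2$, together with those that have a single nonzero entry and $|\mathbf k|\le J_1$. Let $W_{\mathbf x}$ represent the functional $h\mapsto\sum D_{\mathbf k}h(\mathbf x)$, summed over the retained indices. By orthogonality,

$$\|W_{\mathbf x}\|_2^2\lesssim2^{J_1}+(1+J_2)^d2^{J_2}.\tag{A.3}$$

For $h\in\mathcal M$, the error $h(\mathbf x)-\int W_{\mathbf x}h$ is the sum of $D_{\mathbf k}h(\mathbf x)$ over the omitted indices.

*Lemma 3.* Under the conditions of Theorem 1, let $N\le\lceil n^{\kappa_d}\rceil$. There is an estimator $\hat g\in\mathcal G_1$, based on $I_1$, that satisfies (2.3) with probability $1-O(n^{-1})$.

*Proof.* For one subject, let $S_k=Y_{(k+1)}-Y_{(k)}$, $0\le k\le N$, where $Y_{(0)}=0$ and $Y_{(N+1)}=1$. Write $Y_{(k)}=Q_\ell(U_{(k)})$, with $\ell=\varepsilon+g(\cdot,\mathbf X)$ and uniform order statistics $U_{(k)}$ independent of $\ell$. Let $S_k^0$ be the uniform spacings. Since $\ell$ is Lipschitz,

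$$Z_k:=\log(S_k/S_0)=\log(S_k^0/S_0^0)+\ell(U_{(k)})-\ell(0)+O(S_k^0+S_0^0).$$

For $k\ge1$, the first term on the right has a standard logistic distribution. Moreover, $U_{(k)}$ has mean $u_k=k/(N+1)$ and variance $O(1/N)$. Thus $Z_k$ has uniformly bounded conditional moments of each order. By (C) and (E),

$$\mathrm E(Z_k\mid\mathbf X)=g(u_k,\mathbf X)+\theta_k+O(1/N),\tag{A.4}$$

where $\theta_k=\mathrm E\{\varepsilon(U_{(k)})-\varepsilon(0)\}$ is a bounded constant.

Fix $j$ and $t\in\{0,1/N,\dots,1\}$, and let $\mathbf e_j$ be the $j$th unit vector. Let $B(w)$ be the supremum of $|\sum_iw_ih(\mathbf X_i)-h(t\mathbf e_j)+h(\mathbf 0)|$ over additive $h$ whose derivatives of orders $0,1,2$ are bounded by one. With $\gamma=1/(3d+4)$, choose $w$ to minimize

$$B(w)+\|w\|_1/N+n^\gamma\|w\|_2.\tag{A.5}$$

Put $\sigma_n=N^{1/4}n^{-1/2}$. Since $5\kappa_d/4=1/2-\gamma$, we have $n^\gamma\sigma_n\lesssim1/N$.

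To bound (A.5), take $2^J\asymp\sqrt N$ and $W(\mathbf x')=P_J(t,x_j')-P_J(0,x_j')$, where $P_J(\cdot,\cdot)$ is the projection kernel. This function is $O(\sqrt N)$ and is supported on a set of volume $O(N^{-1/2})$. For the above $h$, it satisfies $\int Wh=h(t\mathbf e_j)-h(\mathbf 0)+O(1/N)$.

A binomial tail bound gives $\|w^W\|_1\lesssim1$ and $\|w^W\|_2\lesssim\sigma_n$. Lemma 2 and Markov's inequality with large $s$ give $B(w^W)\lesssim1/N+n^\gamma\sigma_n$. These bounds hold with probability $1-O(n^{-3})$, and then the minimum of (A.5) is $O(1/N)$.

Given the design, the Marcinkiewicz–Zygmund inequality bounds the $s$th moment of the centered sum $\sum_iw_iZ_{ik}$ by $C_s\|w\|_2^s$. Its absolute value therefore exceeds $n^\gamma\|w\|_2$ with probability $O(n^{-3})$. By (A.4) and a union bound, with probability $1-O(n^{-1})$ we have estimates of all contrasts $g_j(u_k,t)-g_j(u_k,0)$ with error $O(1/N)$.

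Let $\hat g\in\mathcal G_1$ minimize the largest discrepancy between its contrasts and these estimates. The function

$$\phi(u,t)=(\hat g_j-g_j)(u,t)-(\hat g_j-g_j)(u,0)$$

is then $O(1/N)$ on the grid, and hence everywhere by Lipschitz continuity. Its second derivative in $t$ is bounded. A difference quotient with step $N^{-1/2}/2$ now gives $|\partial_t\phi|\lesssim N^{-1/2}$. ∎

### A.2. Proof of the Upper Bound in Theorem 1

The quantity $r_1$ decreases in $N$ and has order $n^{-4/5}$ at $N=\lceil n^{\kappa_d}\rceil$. It therefore suffices to treat $N\le\lceil n^{\kappa_d}\rceil$. From (2.2),

$$M\asymp(nN/\xi^3)^{1/2}\le n^{1/2},\qquad M\xi/(nN)\asymp r_1.\tag{A.6}$$

Outside an event of probability $O(n^{-1})$, (2.3) holds and every cube contains at least $cn/M$ design points of $I_2$. When $N=1$ and $\hat g=0$, (2.3) holds by taking $C_1\ge L$. The loss is bounded, so the exceptional event may be ignored. We condition on $I_1$ throughout.

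*The law of the moved observations.* Write $Y_{il}=Q_{\varepsilon_i+g(\cdot,\mathbf X_i)}(U_{il})$ with independent uniform $U_{il}$. Let $\Gamma_i$ be the empirical distribution function of the first $\lfloor N/2\rfloor$ of these uniform variables, or the identity if $N=1$. Then $\Gamma_i$ is independent of $(\mathbf X_i,\varepsilon_i)$.

Substitute $t=Q_{\varepsilon_i+g(\cdot,\mathbf X_i)}(u)$ in (2.4). When $\mathbf X_i=\mathbf x'$, this gives $T_{i,\mathbf x}(Y_{il})=Q_{\tilde\ell}(U_{il})$, where

$$\tilde\ell=\ell_0+G(\cdot,\mathbf x')-G(\cdot,\mathbf x),\qquad \ell_0=\varepsilon_i+g(\cdot,\mathbf x),\qquad G(u,\mathbf x)=g(u,\mathbf x)-\hat g(\Gamma_i(u),\mathbf x).\tag{A.7}$$

Given $(\mathbf X_i,\varepsilon_i,\Gamma_i)$, the moved observations used in $R_i$ are thus iid with density $f_{\tilde\ell}$.

Put $\delta=N^{-1/2}+\|\Gamma_i-\mathrm{id}\|_\infty$. By the DKW inequality, $\mathrm E\delta^k\lesssim N^{-k/2}$ for each fixed $k$. The function $G$ is additive. By (2.3) and the bound on $\partial_u\partial_j\hat g$,

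$$|\partial_jG|\lesssim\delta,\qquad|\partial_j^2G|\lesssim1,\qquad\|\tilde\ell-\ell_0\|_\infty\lesssim\delta|\mathbf x'-\mathbf x|.\tag{A.8}$$

*Low frequencies.* Fix $y$, $\mathbf x$ and $\lambda\le\lambda_0$, and write $\psi=\psi_{\lambda,y}$. Define

$$h(\mathbf x')=\mathrm E\{R_i(\psi,\mathbf x)\mid\mathbf X_i=\mathbf x'\}=\mathrm E\Lambda(\tilde\ell).$$

At $\mathbf x'=\mathbf x$ we have $\tilde\ell=\ell_0$. Hence $h(\mathbf x)=\int\psi(t)p(t\mid\mathbf x)dt$, whatever the pilot fit.

By Lemma 1(a), $|\Lambda(\tilde\ell)|\lesssim\lambda^{-1}+\delta$. Also $\|\psi\|_2^2\lesssim\lambda$. It follows that $|h|\lesssim\lambda^{-1}$ and $\mathrm{var}(R_i\mid\mathbf X_i)\lesssim v_\lambda$.

Because $\tilde\ell$ is additive in $\mathbf x'$, Lemma 1(b) and (A.8) give, for $S\ne\emptyset$,

$$|\partial^Sh|=\big|\mathrm E\Lambda^{(|S|)}(\tilde\ell)[\partial_jG:j\in S]\big|\lesssim\lambda^{|S|-1}\mathrm E\{(1+\lambda\delta)\delta^{|S|}\}\lesssim\lambda^{-1}(\lambda/\sqrt N)^{|S|}.$$

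They also bound the Lipschitz constant of $\partial_jh$ in $x_j'$ by a multiple of $\mathrm E\{(1+\lambda\delta)(1+\lambda\delta^2)\}\lesssim1$. So $h\in C\mathcal H_\lambda$. Given the design, the mean squared error of $\sum_iw_iR_i$ as an estimator of $h(\mathbf x)$ is therefore at most a constant times the minimum of (2.5).

Since $\mathcal H_\lambda\subset\sqrt{v_\lambda}\,\mathcal M$, we may apply (A.1) with $W=W_{\mathbf x}$. In (A.2), use a second derivative for omitted indices with one nonzero entry. For the other omitted indices use $\partial^S$, which is bounded by $\lambda/N$ on $\mathcal H_\lambda$ when $|S|\ge2$. The expected minimum of (2.5) is then at most a multiple of

$$2^{-4J_1}+\frac{v_\lambda2^{J_1}}n+(1+J_2)^{2d}\Big\{\frac{\lambda^2}{N^2}2^{-2J_2}+\frac{v_\lambda2^{J_2}}n\Big\}.$$

Choose $2^{J_1}\asymp(n/v_\lambda)^{1/5}$ and $2^{J_2}\asymp1\vee\{n\lambda^2/(N^2v_\lambda)\}^{1/3}$. As $\lambda v_\lambda\le2$, the display is

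$$\lesssim(v_\lambda/n)^{4/5}+(\log n)^{2d}(nN)^{-2/3}.$$

The sum of $v_\lambda^{2/5}$ over dyadic $\lambda\le\sqrt N$ is bounded. Minkowski's inequality and integration over $(y,\mathbf x)$ give

$$\mathrm E\|\hat p_{\rm low}-V_{\lambda_0}p\|_2^2\lesssim n^{-4/5}+(\log n)^{2d+2}(nN)^{-2/3}\lesssim n^{-4/5}+r_1.\tag{A.9}$$

The last step uses (3.2) and $n/\sqrt N\gtrsim n^{4/5}$.

*High frequencies.* Condition also on the design in $I_2$. Let $\nu_0$ be the law of $(g,\varepsilon)$ under the true model. It is supported on $\hat{\mathcal T}$, and

$$a_{\nu_0}=p-V_{\lambda_0}p,\qquad\mathrm EH=c_{\nu_0}.$$

Now write $\psi=(K_\xi-K_{\lambda_0})(y,\cdot)$. We have $|\Lambda(\tilde\ell)|\lesssim\delta$ and $\|\psi\|_2^2\lesssim\xi$, so each term averaged in $H$ has variance $O(\xi/N)$. By (A.6),

$$\mathrm E\|H-c_{\nu_0}\|_2^2\lesssim M\xi/(nN)\asymp r_1.\tag{A.10}$$

We claim that, on $\hat{\mathcal T}$,

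$$\|a_\tau\|_\infty\lesssim N^{-1/2},\qquad\|b_\tau\|_\infty\lesssim\xi^{-1},\qquad\|a_\tau-a_{\tau'}\|_\infty+\|b_\tau-b_{\tau'}\|_\infty\lesssim|\tau-\tau'|.\tag{A.11}$$

The statements about $a_\tau$ follow from Lemma 1(a). For $b_\tau$, observe that (A.7) and (A.8) apply to every $\tau\in\hat{\mathcal T}$. The value $c_\tau(y,\mathbf x)$ is an average of terms $\mathrm E\Lambda(\tilde\ell)$, with expectation over $\Gamma_i$ only, in which $|\mathbf x'-\mathbf x|\lesssim\sqrt N/\xi$. In each term,

$$\rho=\|\tilde\ell-\ell_0\|_\infty\lesssim\delta\sqrt N/\xi,$$

and the right side has expectation $O(1/\xi)$. By Lemma 1(a), $c_\tau=(V_\xi-V_{\lambda_0})f_\tau+O(1/\xi)=a_\tau+O(1/\xi)$.

Next, $\hat{\mathcal T}$ is convex and $\tilde\ell$ is affine in $\tau$. Apply Lemma 1(b) with $k=1$ and $\lambda=\xi$ along the segment from $\tau$ to $\tau'$. This yields $\|c_\tau-c_{\tau'}\|_\infty\lesssim\mathrm E(1+\delta\sqrt N)|\tau-\tau'|$, which completes the proof of (A.11).

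Condition now on all of $I_2$. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product for the measure $\pi(\mathbf x)\,dy\,d\mathbf x$. By symmetry of $K_{\lambda_0}$, the first term of $U_i$ has mean $\int a_{(g,\varepsilon_i)}(y,\mathbf X_i)b_\tau(y,\mathbf X_i)dy$ given $(\mathbf X_i,\varepsilon_i)$. Hence

$$\mathrm EU(\tau,\tau')=\langle a_{\nu_0}-a_{\tau'},b_\tau\rangle_\pi.\tag{A.12}$$

If $b_\tau$ is replaced by any bounded $b$, this first term has sub-Gaussian norm $O(N^{-1/2}\|b\|_\infty)$. Indeed, (A.11) bounds its conditional mean, and Hoeffding's inequality bounds its deviation from that mean.

Use (A.11) again, together with $\xi\ge\sqrt N$. The increment of $U-\mathrm EU$ between $(\tau_1,\tau_1')$ and $(\tau_2,\tau_2')$ has sub-Gaussian norm

$$\lesssim(nN)^{-1/2}\min\{|\tau_1-\tau_2|+|\tau_1'-\tau_2'|,\ \xi^{-1}\}.$$

Each value of $U-\mathrm EU$ has sub-Gaussian norm $O\{(nN)^{-1/2}\xi^{-1}\}$. For $\Xi=\sup|U-\mathrm EU|$, Dudley's inequality gives

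$$\mathrm E\Xi\lesssim(nN)^{-1/2}\int_0^{1/\xi}\eta^{-1/2}d\eta\asymp r_1.\tag{A.13}$$

Put $\Delta=\|H-c_{\nu_0}\|_2^2+\Xi+r_1$ and $e=a_{\hat\nu}-a_{\nu_0}$. By (A.12), $\mathcal J(\hat\nu)\le\mathcal J(\nu_0)+r_1\le\Delta$. Therefore

$$\|c_{\hat\nu}-c_{\nu_0}\|_2^2\le4\Delta,\qquad\sup_\tau|\langle e,b_\tau\rangle_\pi|\le2\Delta.$$

It follows that

$$\langle e,e\rangle_\pi=\langle e,c_{\hat\nu}-c_{\nu_0}\rangle_\pi+\langle e,b_{\hat\nu}-b_{\nu_0}\rangle_\pi\lesssim\|e\|_2\sqrt\Delta+\Delta.$$

By (J), $\|e\|_2^2\lesssim\Delta$. By (A.10) and (A.13), $\mathrm E\Delta\lesssim r_1$. The final projection does not increase the error, so this and (A.9) prove the upper bound. ∎

### A.3. Proof of Theorem 2

We use the components (4.1). The assumption $N^{\alpha-1/2}\le n$ is equivalent to $\xi\ge\sqrt N$. Increasing $\xi$ by a bounded factor, we may take it to be a multiple of three.

Fix a nonzero, nonnegative $B\in C_c^\infty(0,1/4)$ and a small $c>0$. Let

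$$m=\lceil c\xi/\sqrt N\rceil,\qquad\mathcal W=(2/\xi)\{0,\dots,m-1\}^d,\qquad M=m^d\asymp(\xi/\sqrt N)^d.$$

For a binary array $\sigma=(\sigma_{\mathbf w,k}:\mathbf w\in\mathcal W,\ 0\le k<\xi/3)$, put

$$\Phi_{\mathbf w,\sigma}(t)=c\,\xi^{-\alpha-1}\sum_k\sigma_{\mathbf w,k}B(\xi t-k).$$

Under hypothesis $\sigma$, each subject draws $\mathbf w$ uniformly from $\mathcal W$ and has the error (4.2) with $\Phi=\Phi_{\mathbf w,\sigma}$. We have $|\mathbf w|\le2c\sqrt{d/N}$, and the first $\alpha+1$ derivatives of $\Phi_{\mathbf w,\sigma}$ are $O(c)$. So these errors lie in $\mathcal E_\alpha$ when $c$ is small. They also satisfy $\|\varepsilon\|_\infty\lesssim N^{-1/2}$.

*Separation.* For two arrays, let $A_{\mathbf w}=\Phi_{\mathbf w,\sigma}-\Phi_{\mathbf w,\sigma'}$. By (4.3), the conditional distribution functions of $p_\sigma$ and $p_{\sigma'}$ differ by

$$A(y,\mathbf z)=M^{-1}\sum_{\mathbf w}A_{\mathbf w}(y-\tfrac13-\mathbf w^\top\mathbf z).$$

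This function vanishes for $y\notin[0,1]$. Apply Plancherel's identity in $y$ and retain only the frequencies $\omega\in[\pi\xi,3\pi\xi]$. In this paragraph $\pi$ denotes the usual constant and hats denote Fourier transforms.

At such a frequency, the functions $\mathbf z\mapsto e^{-\mathrm i\omega\mathbf w^\top\mathbf z}$ are orthogonal on every cube of side $\pi\xi/\omega\le1$. Disjoint cubes of this size fill a fraction at least $2^{-d}$ of the unit cube. For $s=0,1$, we obtain

$$\|\partial_y^sA\|_2^2\gtrsim\frac{\xi^{2s}}{M^2}\sum_{\mathbf w}\int_{\pi\xi}^{3\pi\xi}|\hat A_{\mathbf w}(\omega)|^2d\omega,$$

where

$$\hat A_{\mathbf w}(\omega)=c\,\xi^{-\alpha-2}\hat B(\omega/\xi)\sum_k(\sigma_{\mathbf w,k}-\sigma'_{\mathbf w,k})e^{-\mathrm ik\omega/\xi}.$$

Since $B\ge0$ is supported within distance $1/8$ of the point $1/8$, $|\hat B|$ is bounded away from zero on $[\pi,3\pi]$. Parseval's identity now gives

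$$\|\partial_y^sA\|_2^2\gtrsim\xi^{2s-2\alpha-3}M^{-2}\sum_{\mathbf w,k}|\sigma_{\mathbf w,k}-\sigma'_{\mathbf w,k}|.\tag{A.14}$$

For $s=1$, the left side is $\|p_\sigma-p_{\sigma'}\|_2^2$. For $s=0$, it is at most a constant times the integrated squared Wasserstein distance. To see this, note that distribution functions $F_1,F_2$ with densities of order one satisfy $|F_1(y)-F_2(y)|\lesssim|F_1^{-1}(u)-F_2^{-1}(u)|$ at $u=F_1(y)$.

*Divergence.* Let $\sigma$ and $\sigma'$ differ in a single entry, which belongs to direction $\mathbf w$. Fix $\mathbf x$, and write $f_{\mathbf v,\sigma}$ for the density of a subject with direction $\mathbf v$. The subject's sample has density $P_\sigma=M^{-1}\sum_{\mathbf v}f_{\mathbf v,\sigma}^{\otimes N}$. Convexity of the reciprocal gives

$$\chi^2(P_{\sigma'},P_\sigma)\le M^{-2}\max_{\mathbf v}\int\frac{(f_{\mathbf w,\sigma'}^{\otimes N}-f_{\mathbf w,\sigma}^{\otimes N})^2}{f_{\mathbf v,\sigma}^{\otimes N}}.\tag{A.15}$$

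Work in $\mathrm L_2(f_{\mathbf v,\sigma})$. For $0\le s\le1$ put $\phi_s=\{(1-s)f_{\mathbf w,\sigma}+sf_{\mathbf w,\sigma'}\}/f_{\mathbf v,\sigma}$, and let $e=\phi_1-\phi_0$. Lemma 1(a) gives $\|\phi_s-1\|^2\lesssim1/N$. Since $\langle\phi_s,1\rangle=1$ and $\langle e,1\rangle=0$,

$$\|\phi_s\|^2\le1+C/N,\qquad\langle e,\phi_s\rangle^2\lesssim\|e\|^2/N.$$

Consequently,

$$\Big\|\frac d{ds}\phi_s^{\otimes N}\Big\|^2=N\|e\|^2\|\phi_s\|^{2N-2}+N(N-1)\langle e,\phi_s\rangle^2\|\phi_s\|^{2N-4}\lesssim N\|e\|^2.$$

By (4.3), $\|e\|^2\lesssim\xi^{-2\alpha-1}$. Integrating over $s$, we bound (A.15) by a multiple of

$$N\xi^{-2\alpha-1}M^{-2}\asymp N^{d+1}\xi^{-2d-2\alpha-1}\lesssim1/n.$$

This holds for every $\mathbf x$, so the $\chi^2$ divergence for all $n$ subjects is bounded.

There are $M\xi/3$ binary coordinates. Assouad's lemma and (A.14) give the lower bounds $\xi^{2s-2\alpha-2}/M$ for $s=1$ and $s=0$, up to constants. Since $\xi^{-2\alpha}/M\asymp r_\alpha$, both assertions follow. ∎

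### A.4. Proof of the Lower Bound in Theorem 1

Theorem 2 supplies the term $r_1$ when $N\le n^2$. For larger $N$ we have $r_1\le n^{-4/5}$. It remains to prove the bound $n^{-4/5}$ for every $N$.

Let $\mathbf X$ be uniform, $g(u,\mathbf x)=-uh_\sigma(x_1)$ and $\varepsilon(u)=-uZ$, where $Z$ has density $(15/16)(1-z^2)^2$ on $[-1,1]$. With $B$ as above, $m=\lceil n^{1/5}\rceil$ and $\sigma\in\{0,1\}^m$, take

$$h_\sigma(x)=cm^{-2}\sum_{k=0}^{m-1}\sigma_kB(mx-k).$$

Given $(\mathbf X,Z+h_\sigma(X_1))$, the law of a subject's sample does not depend on $\sigma$. The square root of the density of $Z$ is Lipschitz on $\mathbb R$. Hence the squared Hellinger distance between neighboring hypotheses is $O(nc^2m^{-5})$, which is at most one for small $c$.

The mean of the density $f_\ell$ with $\ell(u)=-zu$ is $\int(1-u)e^{-zu}du/\int e^{-zu}du$. Its derivative in $z$ is the variance of the density proportional to $e^{-zu}$ on $[0,1]$. This variance is bounded away from zero for $|z|\le2$. The means of $p_\sigma(\cdot\mid\mathbf x)$ and $p_{\sigma'}(\cdot\mid\mathbf x)$ therefore differ by at least a constant times $|h_\sigma(x_1)-h_{\sigma'}(x_1)|$. By the Cauchy–Schwarz inequality,

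$$\|p_\sigma-p_{\sigma'}\|_2^2\gtrsim m^{-5}\sum_k|\sigma_k-\sigma_k'|.$$

Assouad's lemma gives the bound $m^{-4}\asymp n^{-4/5}$. ∎

### A.5. Proof of Theorem 3

The lower bound is contained in Theorem 2. For the upper bound, keep one observation per subject, so that $N=1$ and $\xi=n^{1/(2d+2\alpha+1)}$. By the inverse function theorem, the derivatives of $f_\tau$ in $(y,\mathbf x)$ up to order $\alpha$ are bounded uniformly over $\mathcal T_\alpha$.

Use Step 4 alone, with $\hat{\mathcal T}=\mathcal T_\alpha$, with $V_{\lambda_0}$ replaced by zero, and with tolerance $r_\alpha$. Redefine $H$ as follows. Let $\Pi(y,t)$ be the kernel of the projection onto piecewise polynomials of degree less than $\alpha$ on $\lceil\xi\rceil$ equal intervals. On each of the $M=\lceil\xi\rceil^d$ cubes, let $H(y,\cdot)$ be the least squares fit to the values $\Pi(y,Y_{i1})$, $i\in I_2$, by a polynomial of degree less than $\alpha$.

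We have $M\lesssim n^{1/2}$. By (J), binomial tail bounds and Hoeffding's inequality, the following holds with probability $1-O(n^{-1})$: every cube contains a number of points of order $n/M$, and its normalized Gram matrix in rescaled coordinates has eigenvalues of order one. The least squares weights are then $O(M/n)$, and their absolute values have a bounded sum.

Both smoothers reproduce polynomials of degree less than $\alpha$ and are bounded in the supremum norm. Hence

$$\|b_\tau\|_\infty\lesssim\xi^{-\alpha},\qquad\|b_\tau-b_{\tau'}\|_\infty\lesssim|\tau-\tau'|,\qquad\mathrm E\|H-c_{\nu_0}\|_2^2\lesssim\xi^{d+1}/n=r_\alpha.$$

The functions $a_\tau=f_\tau$ are bounded and Lipschitz in $\tau$. In place of (A.13), we therefore obtain

$$\mathrm E\Xi\lesssim n^{-1/2}\int_0^{\xi^{-\alpha}}\eta^{-1/(2\alpha)}d\eta\asymp r_\alpha.$$

The argument following (A.13) applies unchanged. After the final projection, $a_{\hat\nu}$ has risk $O(r_\alpha)$. ∎

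### A.6. Proof of Theorem 4

Discarding observations, assume $N\le n$. Differentiating (3.3) shows that, for every $S$, the derivative $\partial^Sf$ in the predictors is bounded and Lipschitz in $y$. It also shows that the weak derivative $\prod_{j\in S}\partial_j^2f$ is bounded. By additivity, these expressions involve derivatives of each $g_j$ of total order at most two.

For dyadic $\lambda\le(nN)^{1/3}$, let $R_i=N^{-1}\sum_l\psi_{\lambda,y}(Y_{il})1\{Y_{il}\le1\}$. Its variance given $\mathbf X_i$ is $O(v_\lambda)$. Its regression function belongs to a constant multiple of

$$\mathcal H'_\lambda=\Big\{h\in\lambda^{-1}\mathcal M:\ \Big|\prod_{j\in S}\partial_j^2h\Big|\le1\text{ for all }S\Big\}.$$

Use the weights (2.5) for this class, with all $n$ subjects. By (A.1)–(A.3) with $J_1=0$ and $J_2=J$, the mean squared error at level $\lambda$ is

$$\lesssim(1+J)^{2d}\big\{\min(2^{-4J},\lambda^{-2}2^{-2J})+v_\lambda2^J/n\big\}.$$

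If $\lambda^3\le N$, then $v_\lambda\le2$, and we take $2^J\asymp n^{1/5}$. Otherwise $v_\lambda\le2\lambda/N$, and we take $2^J\asymp(nN)^{1/3}/\lambda$. The expression in braces is $O(n^{-4/5})$ in the first case and $O\{(nN)^{-2/3}\}$ in the second.

Sum the estimators over the $O(\log n)$ levels. The remaining squared smoothing bias is $O\{(nN)^{-2/3}\}$, because $p$ is Lipschitz in $y$. Minkowski's inequality completes the proof. ∎
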